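# The Round Complexity of Differentially Private Best-Basis Identification in Matroid Bandits

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A network that learns its minimum spanning tree (MST) from sensitive link measurements pays for privacy in time. We determine this price for matroid bandits under pure $\epsilon$-differential privacy of the whole interaction. Rewards are bounded, i.i.d. over rounds, and may be dependent within a round. Consider any loopless matroid with $N$ arms, covering number $\kappa$ and $|\mathcal B|\ge2$ bases. For $\alpha\le 1/32$ and failure probability $\delta\le\min\{1/64,1/N\}$, finding a basis that no exchange improves by more than $\alpha$ takes

$$\Theta\left(\kappa\ln\frac1\delta\left(\frac1{\alpha^2}+\frac1{\epsilon\alpha}\right)+\frac{\ln|\mathcal B|}{\epsilon\alpha}\right)$$

rounds. The constants are universal and the algorithm is efficient. For exact identification we prove a gap-dependent bound. It is optimal up to polylogarithmic factors for every such matroid and every list of gaps in $(0,1/8]$, on average over their placement. This bound shows that the price of privacy is not additive.

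## KEYWORDS

Minimum spanning tree, matroid bandits, pure exploration, differential privacy

## 1 INTRODUCTION

Spanning trees carry routing, aggregation and broadcast traffic in many networks. Link quality is often learned by operating a tree and measuring its links, and these measurements can expose the locations and activity of users. Tao et al. [1] model this process as a matroid bandit with differential privacy (DP), and bound its regret in the central and local models (CDP/LDP). Their algorithms keep a private estimate of every link and divide the privacy budget among the $K$ links of a tree. They give no lower bounds, so it is unclear which costs belong to the problem and which to the method. This leaves a basic question open: *On a given network, how many rounds does it take to learn the best spanning tree privately?*

**Our Contribution.** We study this question as best-basis identification (BBI) in a loopless matroid with at least two bases.

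1. We determine the worst-case complexity in CDP up to a universal constant, for small $\alpha$ and $\delta\le\min\{1/64,1/N\}$ (Theorem 1). The factor $K$ from budget splitting is replaced by an additive term, the logarithm of the number of bases. On the complete graph with $n$ nodes and $\delta=1/N$, the privacy term is $n\ln n/(\epsilon\alpha)$. Publishing estimates of all links requires $\Omega(n^2/(\epsilon\alpha))$ rounds.
2. We give an algorithm that adapts to unknown gaps. For every list of gaps in $(0,1/8]$, placed at random, it is optimal up to polylogarithmic factors (Theorem 2). Eliminating arms reveals which arms survive, so a private learner must choose the scales at which it can afford to eliminate.
3. For comparison, we show that in LDP with $\epsilon\le1$, and with $\alpha,\delta$ as above, all matroids on $N$ arms without loops or coloops are equally hard (Theorem 3).

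The central lower bounds concern privacy of the whole interaction and use rewards that are dependent within a round. We count rounds and make no claim about cumulative regret.

**Related Work on Matroid Bandits and Private Trees.** Matroid bandits are due to Kveton et al. [2], and private regret bounds appear in [1, 3, 4]. Chen, Gupta and Li [5] study non-private BBI with one arm per pull, and we use their notion of approximate optimality. Private identification is well understood for rank one [6, 7, 8]. Private MST release with all weights given is studied in [9, 10, 11, 12]. In particular, Hladík and Tětek [10] obtain bounds for each graph that are tight up to $\log n$, using the diameter of the set of trees. We know of no earlier tight bounds for private BBI with semi-bandit feedback beyond rank one.

Our mechanism builds on the sparse vector technique [13], charging only the data that contribute to an answer [14], and the shifting argument for noisy maximizers [15]. One-shot noise for Kruskal's algorithm appears in [11], and noise with a common random radius in [16, 17]. The lower bounds use packing [16], coupling [18] and an information bound on selection bias [19].

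## 2 PRELIMINARIES

**Matroids.** Let $\mathcal M$ be a loopless matroid on a set $E$ of $N$ arms. It has rank function $r$, rank $K$ and set of bases $\mathcal B$, with $|\mathcal B|\ge2$. Let $\kappa(W)$ be the least number of independent sets covering $W$, and let $\kappa=\kappa(E)$. For a graph, $\kappa$ is the arboricity. We use the following facts [21].

- **(M1)** $\kappa(W)=\max_{\emptyset\ne S\subseteq W}\lceil |S|/r(S)\rceil$.
- **(M2)** $\max_{B,B'\in\mathcal B}|B\cup B'|=\min_{X\subseteq E}\{2r(X)+|E\setminus X|\}$.
- **(M3)** For bases $B,B'$ there is a bijection $\pi:B'\setminus B\to B\setminus B'$ such that every $B-\pi(a)+a$ is a basis. Also, each $a\in B'\setminus B$ has an $f\in B\setminus B'$ such that both $B-f+a$ and $B'-a+f$ are bases.
- **(M4)** If $I$ is independent and disjoint from a basis $B$, then $B\cup I$ contains at least $2^{|I|}$ bases. (Complete each subset of $I$ from $B$.)

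Optimal covers, sets maximizing the density $|S|/r(S)$, and minimizers in (M2) can be computed in polynomial time.

**Best-Basis Identification.** An instance is a distribution on $[0,1]^E$ with mean $\mu$, from which $x(1),x(2),\dots$ are drawn independently. In round $t$ the agent plays a basis and sees $x_a(t)$ for its arms. After a possibly random number $T$ of rounds it returns a basis.

A basis $B$ is **$\alpha$-optimal** if $\mu_a-\mu_f\le\alpha$ whenever $B-f+a$ is a basis. Equivalently, every arm $a$ is spanned by $\{f\in B:\mu_f\ge\mu_a-\alpha\}$. By (M3), its weight is within $\alpha|B\setminus B^\star|$ of that of an optimal basis $B^\star$.

An algorithm is **$(\alpha,\delta)$-correct** if, on every instance, it returns an $\alpha$-optimal basis with probability at least $1-\delta$. It is **$\delta$-sound** if, on every instance, it returns a non-optimal basis with probability at most $\delta$. Throughout, $\alpha\le1/32$, $\delta\le1/64$, and

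$$h(\gamma)=\frac1{\gamma^2}+\frac1{\epsilon\gamma}.$$

**Differential Privacy.** The *transcript* consists of the played bases, the stopping time and the returned basis.

**Definition 1 (CDP).** An algorithm is $\epsilon$-DP if changing the reward vector of one round changes the probability of any set of transcripts by at most a factor $e^\epsilon$.

This is the definition of [4]. It implies the single-action condition in [1].

**Definition 2 (LDP).** In each round the agent sees only a randomized report of that round's feedback. The probability of any set of reports varies by at most a factor $e^\epsilon$ over feedback vectors. The basis and the randomizer may depend on earlier reports.

All hidden constants are universal. "Efficient" means polynomial in $N$ and $T$, given an independence oracle and exact real sampling.

## 3 BBI IN CDP

We cover the arms by independent sets and measure each set in its own batch of rounds. The resulting noisy scores are never published. A batch is charged mainly when one of its arms is selected, and it is replaced when its allowance runs out.

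A *signed arm* $v=(a,s)$, with $s=\pm1$, has a score $y_v$ estimating $s\mu_a$ and a price $c_v\in[1,1+2\ln N]$. A *client* is a deterministic procedure with finitely many steps. Each step maps the earlier outcomes and the current scores to one of finitely many outcomes. An outcome names at most two signed arms as *hits*. We require two properties:

- The outcome is unchanged if the scores of its hits are kept and the other scores are weakly lowered.
- On every run, the total price of the hits, with repetitions, is at most a known cap $H$.

> **Algorithm 1: Metered Scores**
>
> **Input:** signed arms $V\subseteq W\times\{\pm1\}$, prices, a client with cap $H$, accuracy $\gamma\le1$, failure probability $\beta\le1/2$.
>
> 1. Set $\Lambda=4\ln(N/\beta)$ and $b_v=c_v/(e^{c_v}-1)$. Split $V$ into $k\le2\kappa(W)$ groups $V_i$, each an independent set with one sign.
> 2. Set $u_i=\Lambda+H/k+\sum_{v\in V_i}b_v$ and $t_i=\lceil\Lambda/\gamma^2+6u_i/(\epsilon\gamma)\rceil$.
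> 3. To *open a batch* for $V_i$, play a fixed basis containing its arms for $t_i$ new rounds, obtaining means $\hat\mu_a$. Draw $R=\gamma(1+\xi/\Lambda)$ with $\xi\sim\mathrm{Exp}(1)$. Given $R$, draw independent $Z_v\in[0,R]$ with densities proportional to $e^{-c_vz/\gamma}$. Set $y_v=s\hat\mu_a+Z_v-R/2$.
> 4. Open a batch for each group and run the client. After each step, replace any batch whose hits have total price above $u_i$.

**Lemma 1.** *The sequence of outcomes is $\epsilon$-DP. With probability at least $1-\beta$, all scores satisfy $|y_v-s\mu_a|\le2\gamma$. The number of rounds is always*

$$O\left(\kappa(W)\Lambda h(\gamma)+\frac{H+\sum_vb_v}{\epsilon\gamma}\right).$$

*Proof.* A replaced batch has absorbed price more than $u_i\ge H/k$. So there are at most $k$ replacements, and their allowances $u_i$ sum to at most $H$. Summing $t_i$ over all batches bounds the rounds.

In each batch, $R\le2\gamma$ except with probability $e^{-\Lambda}$. Each empirical mean is within $\gamma$ of its expectation except with probability $2e^{-2\Lambda}$. There are at most $4N$ batches, so accuracy fails with probability at most $12N^2e^{-\Lambda}\le\beta$.

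For privacy, fix reward sequences $x,x'$ that differ in one round, and fix a sequence of outcomes. The outcomes determine the rounds and the hits of every batch. If no batch contains the differing round, the two probabilities are equal. Otherwise let that batch belong to $V_i$, and let $I$ be its set of hits. One step costs at most $2+4\ln N\le\Lambda$, so $\sum_{v\in I}c_v\le2u_i$.

Put $\eta=1/t_i$ and $d_v=s(\hat\mu_a-\hat\mu'_a)\in[-\eta,\eta]$. Translate the noise of this batch by

$$R'=R+2\eta,\qquad Z'_v=Z_v+(\eta+d_v)\mathbf 1[v\in I],$$

and leave all other noise unchanged. Then $0\le Z'_v\le R'$. Under $x'$, the scores in $I$ are unchanged and the other scores weakly decrease. By induction on the steps, noise producing the given outcomes under $x$ is mapped to noise producing them under $x'$.

On its support, the noise density of the batch is proportional to

$$e^{-\Lambda R/\gamma}\prod_{v\in V_i}\frac{e^{-c_vZ_v/\gamma}}{1-e^{-c_vR/\gamma}}.$$

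For $R\ge\gamma$, the derivative of $\ln(1-e^{-c_vR/\gamma})$ is at most $b_v/\gamma$. The translation therefore lowers the log-density by at most

$$\frac{2\eta}{\gamma}\Big(\Lambda+\sum_{v\in V_i}b_v+\sum_{v\in I}c_v\Big)\le\frac{6u_i}{t_i\gamma}\le\epsilon.\qquad\blacksquare$$

Successive calls use disjoint rounds. Once all outcomes are fixed, a changed round affects only one call. Hence any adaptive sequence of calls is also $\epsilon$-DP.

We next choose prices for which a basis costs about its description length. Let $\mathcal N$ be a matroid of rank $\rho$ on a subset of $E$, and discard its loops. Peel it into layers $L_1,L_2,\dots$, each a maximal independent subset of the remaining arms. Give the arms of $L_\ell$ the price $1+2\ln\ell$. Let $\lambda_i$ be the number of layers of size at least $i$, and put $H=\rho+2\sum_{i\le\rho}\ln\lambda_i$.

**Lemma 2.** *Every independent set of $\mathcal N$ has price at most $H$. Moreover, $H\le4\rho+4\ln|\mathcal B(\mathcal N)|$ and $\sum_vb_v\le3\rho$.*

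*Proof.* The layers from $\ell$ onward have rank $|L_\ell|$. So the $i$-th largest layer index in an independent set is at most $\lambda_i$, which proves the first claim.

An independent set of size $i-1$ can be extended by at least $i$ different arms of any layer of size at least $2i-1$. It thus has at least $i\lambda_{2i-1}$ extensions. With $q=\lceil\rho/2\rceil$, the number of independent sets of size $q$ is at least

$$\frac1{q!}\prod_{i\le q}i\lambda_{2i-1}\ge\Big(\prod_{i\le\rho}\lambda_i\Big)^{1/2}.$$

This number is at most $2^\rho|\mathcal B(\mathcal N)|$, which bounds $H$. Finally, each layer has at most $\rho$ arms, and $\sum_{\ell\ge1}(1+2\ln\ell)/(e\ell^2-1)<3$. $\blacksquare$

Let $\mathsf{Greedy}(\mathcal N,s)$ be Algorithm 1 with sign $s$, these prices and this cap. Its client builds a basis of $\mathcal N$ by repeatedly hitting the highest-scoring arm that can be added, with ties broken by index. In a sparse network it is cheaper to name the omitted links than the chosen ones, so we run a forward pass and a reverse pass.

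> **Algorithm 2: DP-Greedy**
>
> 1. Set $\gamma=\alpha/8$ and $\beta=\delta/2$. Find a minimizer $X$ in (M2).
> 2. Let $I=\mathsf{Greedy}(\mathcal M|X,+1)$ and $U=I\cup(E\setminus X)$.
> 3. Let $J=\mathsf{Greedy}((\mathcal M|U)^*,-1)$, where $*$ denotes the dual. Return $U\setminus J$.

Our lower bounds use one family of instances. For $\Delta\in[0,1/8]^E$, the instance $\nu[\Delta]$ draws $\omega$ uniformly from $[0,1]$ in each round. Given $\omega$, the rewards are independent Bernoulli variables with means $\frac12-\frac14\mathbf 1[\omega<4\Delta_a]$. Thus $\mu_a=\frac12-\Delta_a$.

**Lemma 3.** *Consider any $\epsilon$-DP algorithm.*

*(a) Let $\Delta_a>0$. Obtain $\nu'$ from $\nu[\Delta]$ by overwriting $x_a(t)$ with $1$, independently with probability $4\Delta_a$. This makes the mean of $a$ at least $\frac12+\Delta_a$. Suppose that under $\nu'$ the algorithm returns a basis without $a$ with probability at most $\delta$. Then under $\nu[\Delta]$, the probability that it does so after at most $h(\Delta_a)\ln(1/\delta)/288$ pulls of $a$ is at most $1/4$.*

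*(b) Let $\Delta$ be random, with each coordinate either constant or always at most $\gamma$. The transcript $Y$ of the first $T_0$ rounds on $\nu[\Delta]$ has mutual information $\mathrm I(\Delta;Y)\le4\epsilon\gamma T_0$.*

*Proof.* (a) Let $F$ be the event in question, $m$ its bound on the pulls, and $q=4\Delta_a$. Write $\mathbb P,\mathbb P'$ for the two laws.

The probability of a fixed transcript depends only on the rewards observed along it. For a transcript in $F$, overwriting affects a number of these rounds that is independent of the rewards and has mean at most $qm$. Group privacy and Jensen's inequality give $\mathbb P(F)\le e^{\epsilon qm}\delta$.

Given $\omega$, one pull of $a$ has $\chi^2$-divergence at most $(3q/4)^2/(3/16)=3q^2$. So the likelihood ratio over the first at most $m$ pulls has second moment at most $e^{3q^2m}$ under $\mathbb P'$. Cauchy–Schwarz gives $\mathbb P(F)^2\le e^{3q^2m}\delta$.

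Since $m\le\frac19\ln(1/\delta)\max\{q^{-2},(\epsilon q)^{-1}\}$, one of these bounds yields $\mathbb P(F)\le\delta^{1/3}\le1/4$.

(b) Any two of the instances can be coupled to agree whenever $\omega\ge4\gamma$. Reward sequences that differ in $d$ rounds give transcript laws with KL divergence at most $\epsilon d$. By joint convexity, any two instances give divergence at most $4\epsilon\gamma T_0$. Mutual information is at most the largest pairwise divergence. $\blacksquare$

**Theorem 1.** *For every $\epsilon>0$:*

*(1) **Upper bound:** DP-Greedy is efficient, $\epsilon$-DP and $(\alpha,\delta)$-correct. It always stops within $O\big(\kappa h(\alpha)\ln\frac N\delta+\frac{\ln|\mathcal B|}{\epsilon\alpha}\big)$ rounds.*

*(2) **Lower bound:** Every $\epsilon$-DP, $(\alpha,\delta)$-correct algorithm has $\mathbb E T=\Omega\big(\kappa h(\alpha)\ln\frac1\delta+\frac{\ln|\mathcal B|}{\epsilon\alpha}\big)$ on some instance.*

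*The bounds match up to a constant when $\delta\le1/N$, and up to $O(\ln N)$ otherwise.*

*Proof.* (1) Privacy follows from Lemma 1. Suppose all scores are accurate. While an arm $a$ is not yet spanned, each arm selected by Greedy has signed mean at least $s\mu_a-4\gamma$. So each pass returns a $4\gamma$-optimal basis of its matroid for the signed means.

The exchange definition is invariant under dualizing and negating. Hence $U\setminus J$ is $4\gamma$-optimal in $\mathcal M|U$. By the first pass, every $a\in E$ is spanned by arms of $U$ with mean at least $\mu_a-4\gamma$. These in turn are spanned by arms of $U\setminus J$ with mean at least $\mu_a-8\gamma$. The output is therefore $\alpha$-optimal.

By (M2), the ranks of the two matroids sum to

$$r(X)+|U|-K=2r(X)+|E\setminus X|-K=\max_{B,B'}|B'\setminus B|.$$

By (M4), this is at most $\log_2|\mathcal B|$. Each of the two matroids has at most $|\mathcal B|$ bases. Lemmas 1 and 2 now bound the rounds.

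(2) Let $\nu_B$ have $\Delta_a=0$ on the basis $B$ and $\Delta_a=2\alpha$ elsewhere. Its only $\alpha$-optimal basis is $B$. For $a\notin B$, every $\alpha$-optimal basis of the corresponding $\nu'$ contains $a$. By Lemma 3(a), each such arm is pulled $\Omega(h(\alpha)\ln(1/\delta))$ times in expectation under $\nu_B$.

By (M1), some set $S$ has more than $(\kappa-2)r(S)$ arms outside $B$. A round pulls at most $r(S)$ arms of $S$. At least one arm lies outside $B$, so $\mathbb ET=\Omega(\max\{1,\kappa-2\}h(\alpha)\ln(1/\delta))$. This is the first term.

Now draw $B$ uniformly and set $T_0=\lfloor4\mathbb ET\rfloor$. The algorithm returns $B$ by round $T_0$ with probability at least $1/2$. Fano's inequality and Lemma 3(b) give $8\epsilon\alpha T_0\ge\frac12\ln|\mathcal B|-\ln2$. The first term absorbs the loss of $\ln 2$. $\blacksquare$

## 4 GAP-DEPENDENT BBI IN CDP

We now seek the exact optimum without knowing the gaps. Suppose the optimal basis $B^\star$ is unique. The gap of $a\notin B^\star$ is

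$$\Delta_a=\min\{\mu_f-\mu_a: B^\star-f+a\in\mathcal B\},$$

and $\Delta_{\min}$ is the smallest gap. For $S\subseteq E$, write $S_\gamma=\{a\in S\setminus B^\star:\Delta_a<\gamma\}$.

We first split $E$ into *parts*, without using data. Let $\rho$ be the largest density $|S|/r(S)$ among sets of unassigned arms. Form a part by repeatedly adding a densest unassigned set, as long as its density is at least $\rho/2$. The largest remaining density then halves, so there are $O(\ln N)$ parts. By subadditivity of rank, each part $P$ satisfies

$$|S|\le2\,\frac{|P|}{r(P)}\,r(S)\qquad\text{for all }S\subseteq P.\tag{1}$$

Define $\Psi=\Psi_0+\sum_P\Psi_P$, where

$$\Psi_0=\sup_{\gamma>0}\frac{r(E_\gamma)}{\epsilon\gamma},\qquad
\Psi_P=\min_{(\gamma_l)}\ \max_{l\ge1}\left\{\big(1+\kappa(P_{\gamma_{l-1}})\big)h(\gamma_l)+\frac{|P_{\gamma_l}|}{\epsilon\gamma_l}\right\}.$$

The minimum is over finite chains with $\gamma_0=\infty$ and $1\ge\gamma_1\ge\gamma_2\ge\cdots$ that end at $\Delta_{\min}$.

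A chain lists the scales at which arms are eliminated. Its first term pays for measuring the previous survivors to the new accuracy. Its second term pays for revealing the new survivors. The quantity $\Psi_0$ pays for revealing the answer.

In Algorithm 3, an *exchange* is a pair $(a,f)$ with $a\in W\setminus B$ and $B-f+a\in\mathcal B$. Its score is $y_{(a,+)}+y_{(f,-)}$. Every Screen and Improve operation is a fresh call to Algorithm 1 on $W\times\{\pm1\}$. The call uses prices $1+2\ln N$, accuracy $\gamma/32$, cap $(J+1)(2+4\ln N)$ and $\beta=\delta/(4N\tau^2)$. Each step hits the first qualifying exchange in a fixed order, or reports that none qualifies. These are valid clients.

> **Algorithm 3: DP-Screen**
>
> For $\tau=1,2,4,\dots$, start a phase with $W=E$ and a fixed basis $B$. Within it, for $\gamma=1,\frac12,\frac14,\dots$:
>
> 1. If $\kappa(W)h(\gamma)>\tau$, end the phase. Otherwise set $J=\lfloor\tau\epsilon\gamma\rfloor$.
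> 2. **Screen** each part $P$. While some exchange $(a,f)$ with unlisted $a\in P$ has score at least $-\gamma$, list $a$. Give up on $P$ once $J+1$ arms are listed. If the loop ends earlier, the screening *succeeds*: delete the unlisted arms of $P\setminus B$ from $W$.
> 3. If $W=B$, return $B$.
> 4. **Improve** $B$. While some exchange has score at least $3\gamma/8$, perform it. End the phase if $J+1$ exchanges are performed.

**Theorem 2.** *Let $\epsilon>0$ and $L=\ln(Nh(\Delta_{\min})/\delta)$.*

*(1) **Upper bound:** DP-Screen is efficient, $\epsilon$-DP and $\delta$-sound. On every instance with a unique optimal basis, $\mathbb ET=O(\Psi L^3)$.*

*(2) **Lower bound:** Fix any list $0<g_1\le\dots\le g_{N-K}\le1/8$. Draw $B^\star$ uniformly from $\mathcal B$, set $\Delta=0$ on it, and assign the list to the other arms by a uniform bijection. On the random instance $\nu[\Delta]$, every $\epsilon$-DP, $\delta$-sound algorithm has $\mathbb ET=\Omega(\mathbb E\Psi/L^4)$, even if it knows the list.*

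*Proof of (1).* Privacy follows from Lemma 1. Since $h(\gamma)\ge\gamma^{-2}$, phase $\tau$ makes $O(\ln N\ln(2\tau))$ calls, and at most $2N\tau$. Each call takes $O(\Lambda\tau)$ rounds. So the phase always takes $O(\tau\ln^3(N\tau/\delta))$ rounds.

Except with probability $\delta/(2\tau)$, every exchange score in the phase is within $\gamma/8$ of the true gain. Call such a phase *accurate*. With probability at least $1-\delta$, all phases are accurate.

*Soundness.* Fix any optimal basis $B^\star$. In an accurate phase, each iteration starts with $B,B^\star\subseteq W$ and with $B$ being $\gamma$-optimal in $\mathcal M|W$. This is trivial for $\gamma=1$. By (M3), every $a\in B^\star\setminus B$ has an exchange of nonnegative gain, so a successful screening lists it. When Improve runs out of exchanges, all gains are below $\gamma/2$. The invariant is thus maintained, and $W=B$ implies $B=B^\star$.

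*Number of hits.* Now let $B^\star$ be unique. An arm $a\in W\setminus B^\star$ is spanned by arms of $B^\star$ with mean at least $\mu_a+\Delta_a$. It is therefore spanned by

$$B_a=\{f\in B:\mu_f\ge\mu_a+\Delta_a-\gamma\}.$$

If $a\in B$, then $a\in B_a$, so $\Delta_a\le\gamma$. Consequently

$$|B\setminus B^\star|\le r(E_{2\gamma})\le2\epsilon\gamma\Psi_0.$$

If $a$ is listed through $(a,f)$, then $f\in B_a$ and $\mu_a-\mu_f\ge-2\gamma$, so $\Delta_a\le3\gamma$. Screening $P$ thus lists at most $|P_{4\gamma}|+2\epsilon\gamma\Psi_0$ arms. If it succeeds, then $W\cap P\subseteq B^\star\cup P_{4\gamma}$ afterwards.

Each exchange in Improve gains at least $\gamma/4$, and the total possible gain is at most $\gamma|B\setminus B^\star|$. So Improve performs at most $8\epsilon\gamma\Psi_0$ exchanges.

*Termination.* Consider an accurate phase with $\tau\ge64\Psi$. Step 4 never ends it. Fix an optimal chain for each part, and let $\hat\gamma_l$ be the power of two in $(\gamma_l/8,\gamma_l/4]$. At $\gamma=\hat\gamma_l$, screening that part lists at most $\epsilon\gamma(8\Psi_P+2\Psi_0)$ arms, so it succeeds.

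Take any $\gamma$ down to the last rounded scale, which is common to all parts. For a part $P$, let $l$ be the first index with $\hat\gamma_l\le\gamma$. By induction, $W\cap P\subseteq B^\star\cup P_{\gamma_{l-1}}$. Also $h(\gamma)\le64h(\gamma_l)$. Summing over parts gives $\kappa(W)h(\gamma)\le64\Psi\le\tau$, so step 1 does not end the phase. At the last scale $W=B^\star$, and the algorithm returns.

Each phase with $\tau\ge64\Psi$ therefore returns with conditional probability at least $63/64$. Summing the phase costs and using $\Psi=O(Nh(\Delta_{\min}))$ gives the bound. $\blacksquare$

*Proof of (2).* Assume $\mathbb ET<\infty$. The gaps of the instance are exactly the assigned values. We show that the pull counts of any sound algorithm force a cheap chain to exist.

*Step 1: arms with small gaps are pulled often.* Let $G$ record $B^\star$ and which indices of the list fall in each part. Condition on $G$ in Steps 1–3. Put $T_0=\lfloor4\mathbb E[T\mid G]\rfloor$, and let $T_a$ count the pulls of $a$ up to round $T_0$.

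The algorithm returns $B^\star$ by round $T_0$ with probability at least $3/4-\delta$. Under the instance $\nu'$ of Lemma 3(a), arm $a$ lies in every optimal basis. So the arm $a$ carrying any given index satisfies

$$\mathbb P\big[T_a>h(\Delta_a)/72\big]\ge\tfrac34-\delta-\tfrac14\ge\tfrac25.\tag{2}$$

In particular, $h(g_1)\le72T_0$.

*Step 2: a cheap chain exists.* Fix a part $P$ of rank $k$, and let its gaps be $d_1\le\dots\le d_m$. Let $Q_j$ be the set of arms carrying $d_1,\dots,d_j$. Put $\tau=CT_0\ln^2N$ for a large constant $C$. For $1\le j\le i$, call the move from $i$ to $j-1$ *cheap* if

$$(1+i/k)\,h(d_j)+\frac{j-1}{\epsilon d_j}\le\tau.\tag{3}$$

We claim that cheap moves lead from $m$ to $0$. Otherwise, let $i\ge1$ be the smallest reachable index. For every $j\le i$, one of the two terms in (3) exceeds $\tau/2$. Let $j_0$ be the largest $j\le i$ for which the first term does. It exists because the second term vanishes at $j=1$. Then

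$$\epsilon d_j/j<2/\tau\qquad\text{for }j_0<j\le i.\tag{4}$$

Let $S=\{a\in P:T_a>h(d_{j_0})/72\}$ and $p_j=\mathbb E|S\cap Q_j|/j$. The set $S$ is a function of the transcript of the first $T_0$ rounds. By (2), $p_{j_0}\ge2/5$.

Take $j_0<j\le i$ and $j/2\le j'\le j$. Condition further on the positions of all gaps other than $d_1,\dots,d_j$. Then $Q_j$ is fixed and its internal order is uniform. By Lemma 3(b), this order and $S$ have mutual information at most $4\epsilon d_jT_0$.

If the order were independent of $S$, the variable

$$|S\cap Q_{j'}|/j'-|S\cap Q_j|/j$$

would be centered and sub-Gaussian with variance proxy $\sigma^2=1/(4j')$. This is Hoeffding's bound for sampling without replacement [22]. Passing from the product law to a joint law with mutual information $\mathrm I$ changes the mean of such a variable by at most $\sqrt{2\sigma^2\mathrm I}$ [19, Lemma 1]. Together with (4), this gives

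$$|p_{j'}-p_j|\le\sqrt{4\epsilon d_jT_0/j}\le\sqrt{8T_0/\tau}.$$

At most $\lceil\log_2N\rceil$ such comparisons connect $j_0$ to $i$. Hence $p_i\ge1/5$ when $C$ is large.

A round pulls at most $k$ arms of $P$, so $(i/5)\,h(d_{j_0})/72\le kT_0$. Also $h(d_{j_0})\le72T_0$. Therefore $(1+i/k)h(d_{j_0})\le432T_0<\tau/2$, contradicting the choice of $j_0$.

*Step 3: from sizes to covering numbers.* Let $\zeta=\max_{0\le j\le m}(1+\kappa(Q_j))/(1+j/k)$. The set $Q_j$ is a uniform $j$-subset of $P\setminus B^\star$, and $|P|\le m+k$. For a flat $F$ of $\mathcal M|P$ of rank $s$, (1) gives $\mathbb E|Q_j\cap F|\le2s(1+j/k)$. Comparison with sampling with replacement [22] then gives $\mathbb Ee^{|Q_j\cap F|}\le e^{4s(1+j/k)}$.

There are at most $N^s$ flats of rank $s$. By Markov's inequality and a union bound, for $u\ge0$ and except with probability $e^{-u}$,

$$|Q_j\cap F|\le r(F)\big(4(1+j/k)+3\ln N+u\big)\qquad\text{for all }j,F.$$

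By (M1), $\mathbb E\zeta=O(\ln N)$.

Let $m=m_0>m_1>\dots>0$ be the sequence of cheap moves, ending at $0$. Put $\gamma_l=d_{m_l+1}$ for $l\ge1$, so that $P_{\gamma_l}\subseteq Q_{m_l}$. Append the scale $g_1$, which costs $h(g_1)\le\tau$. This chain shows $\Psi_P\le\zeta\tau$. Averaging over $G$ and summing over parts gives

$$\mathbb E\sum_P\Psi_P=O(\ln^4N)\,\mathbb ET.$$

*Step 4: the term $\Psi_0$.* Fix $\gamma\in[g_1,1]$, and let $G'$ record the positions of the gaps that are at least $\gamma$. Given $G'$, the set $B^\star\cup E_\gamma$ is fixed, and $B^\star$ is uniform among the bases it contains. By (M4), there are at least $2^{r(E_\gamma)}$ of these.

Apply Fano's inequality and Lemma 3(b) at time $\lfloor4\mathbb E[T\mid G']\rfloor$. This gives

$$\big(\tfrac12r(E_\gamma)-1\big)\ln2\le16\epsilon\gamma\,\mathbb E[T\mid G'].$$

By Step 1, $1/(\epsilon\gamma)\le h(g_1)=O(\mathbb ET)$. Hence $\mathbb E\,r(E_\gamma)/(\epsilon\gamma)=O(\mathbb ET)$. Summing over the powers of two in $[g_1,1]$ gives $\mathbb E\Psi_0=O(L)\,\mathbb ET$. $\blacksquare$

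## 5 BBI IN LDP

In the local model, measuring many links in one round no longer helps. The upper bound reports one arm per round, as in [4]. The lower bound is a standard $\chi^2$-contraction argument [20].

**Theorem 3.** *Suppose $\mathcal M$ also has no coloops, $\epsilon\le1$ and $\delta\le1/N$. The least worst-case expected number of rounds of an $\epsilon$-LDP, $(\alpha,\delta)$-correct algorithm is $\Theta\big(N\ln(1/\delta)/(\epsilon\alpha)^2\big)$.*

*Proof.* For each arm, collect $O(\ln(N/\delta)/(\epsilon\alpha)^2)$ reports with $\mathrm{Lap}(1/\epsilon)$ noise. With probability $1-\delta$, all estimates are within $\alpha/2$. A basis optimal for the estimates is then $\alpha$-optimal.

For the lower bound, let $\nu$ have independent Bernoulli rewards, with mean $\frac12$ on a basis $B$ and $\frac12-2\alpha$ elsewhere. Obtain $\nu_a$ by moving the mean of $a$ by $4\alpha$, down if $a\in B$ and up otherwise. Then $B$ is the only $\alpha$-optimal basis for $\nu$, and it is not $\alpha$-optimal for any $\nu_a$.

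The functions $d\nu_a/d\nu-1$ are centered and orthogonal under $\nu$, with squared norms $O(\alpha^2)$. Let $q(z\mid x)$ be the density of a randomizer, and let $p,p_a$ be the report densities under $\nu,\nu_a$. Bessel's inequality and privacy give

$$\sum_a(p_a(z)-p(z))^2\le O(\alpha^2)\operatorname{Var}_\nu q(z\mid x)\le O(\alpha^2\epsilon^2)\,p(z)^2.$$

Since $p_a\ge e^{-\epsilon}p$, it follows that $\sum_a\mathrm{KL}(p\|p_a)=O(\alpha^2\epsilon^2)$. By the chain rule, the $N$ divergences of the whole interaction sum to $O(\alpha^2\epsilon^2)\,\mathbb E_\nu T$. Correctness forces each of them to be $\Omega(\ln(1/\delta))$. $\blacksquare$

## 6 EXAMPLES

For large networks with $n$ nodes, $\delta=1/N$ and $\epsilon\le1$, Theorems 1 and 3 give these numbers of rounds, up to constants.

| Network | CDP | LDP |
|---|---|---|
| Ring | $\frac{\ln n}{\alpha^2}+\frac{\ln n}{\epsilon\alpha}$ | $\frac{n\ln n}{\epsilon^2\alpha^2}$ |
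| Square grid | $\frac{\ln n}{\alpha^2}+\frac{n}{\epsilon\alpha}$ | $\frac{n\ln n}{\epsilon^2\alpha^2}$ |
| Complete graph | $\frac{n\ln n}{\alpha^2}+\frac{n\ln n}{\epsilon\alpha}$ | $\frac{n^2\ln n}{\epsilon^2\alpha^2}$ |

On rings and complete graphs, central privacy costs only a constant factor once $\epsilon\ge\alpha$. By contrast, publishing all means to accuracy $\alpha$ takes $\Omega(N/(\epsilon\alpha))$ rounds. This follows from Fano's inequality and Lemma 3(b), with $\Delta$ uniform in $\{0,3\alpha\}^E$.

For Theorem 2, take the complete graph, which forms one part, and the gaps $g_j=\sqrt{\max\{j,n\}}/(8n)$. Here $|E_\gamma|=\Theta(n^2\gamma^2)$ for $g_1<\gamma\le1$. A first elimination at scale $\gamma\in[g_1,1]$ costs $\Theta(n/\gamma^2+n^2\gamma/\epsilon)$. Halving the scale afterwards costs no more, up to the factor $\zeta$, and $\Psi_0=O(n^{3/2}/\epsilon)$. Up to polylogarithmic factors, the optimal expected number of rounds is therefore

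$$\begin{cases}n^{3/2}/\epsilon,&\epsilon\le n^{-1/2},\\ n^{5/3}/\epsilon^{2/3},&n^{-1/2}\le\epsilon\le n,\\ n,&\epsilon\ge n.\end{cases}$$

At $\epsilon=1$, adding the two extreme rates predicts $n^{3/2}$ rounds, but the true order is $n^{5/3}$. So the complexity is not a non-private term plus a multiple of $1/\epsilon$.

## 7 CONCLUSION

In the high-confidence regime, the worst-case time to learn a near-optimal basis under central privacy depends on two features of the matroid: its covering number and its number of bases. With unequal gaps, revealing which arms are still being explored is a further cost, and $\Psi$ captures it on average up to polylogarithmic factors. It remains open to close the logarithmic gap in Theorem 1 for $\delta>1/N$, and to find the optimal central rates when rewards are independent within a round.
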